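# Consensus Ranking with Ties: an Efficient Approximation Scheme for Bucket Orders of Any Shape

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whereas a collection of rankings can be summarized by a nearly optimal permutation in polynomial time, only constant approximation factors have been available when the summary is allowed to contain ties. This is the case for the median ranking as originally defined by Kemeny and Snell, and for the optimal bucket order problem. We give a deterministic $(1+\varepsilon)$-approximation algorithm for both, whose running time is a function of $\varepsilon$ times a fixed polynomial. The guarantee persists when the number of buckets, or the whole sequence of their sizes, is constrained or penalized. It follows from an oracle inequality valid for every bounded pairwise loss: given any scores for the items, one can compete with every bucket order up to $\varepsilon$ times the cost of transporting the scores to its mid-ranks. As a statistical consequence, a $(1+\varepsilon)$-optimal Kemeny–Snell median of an arbitrary distribution can be learnt efficiently from $O(1/\varepsilon^2)$ observations, whatever the number of items.

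## 1. Introduction

Preference data seldom support a strict ordering of all the items under study. Users give equal ratings to different products, and many pairwise comparisons are too balanced to be called. A natural summary is then a *bucket order*, that is, a ranking in which ties are allowed. The median ranking of Kemeny (1959) and Kemeny and Snell (1962) was defined in this generality, and bucket orders were later proposed by Gionis et al. (2006) as a concept class for learning from pairwise precedence information. When the summary must be a permutation, Kemeny aggregation admits a polynomial time approximation scheme (PTAS), see Kenyon-Mathieu and Schudy (2007). When it may contain ties, the existence of such a scheme has, to our knowledge, remained open. One must now cluster the items as well as order them, and the analogous problem for unordered clusters is APX-hard (Charikar et al., 2005). Constraints on the bucket sizes add a further obstacle, since moving a single item then forces other items across all the intermediate bucket boundaries.

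In this paper, we show that an efficient approximation scheme exists, with or without such constraints. The algorithm is a dynamic program over intervals of items sorted by score. At each scale, the few items that must travel far are routed by solving transportation problems, while the others are ordered recursively, in buckets where slots are left vacant for the former.

Section 2 sets out the framework and discusses earlier work. The approximation and statistical guarantees are stated in section 3, and the algorithm is described in section 4. Section 5 concludes. All proofs are given in the Appendix.

## 2. Preliminaries - Background

The items are indexed by $[n]=\{1,\dots,n\}$. We write $\#A$ for the cardinality of a set $A$ and $\mathbb I\{\cdot\}$ for an indicator. A *bucket order* is an ordered partition $\mathcal C=(\mathcal C_1,\dots,\mathcal C_K)$ of $[n]$ into nonempty sets, and its *shape* is $(\#\mathcal C_1,\dots,\#\mathcal C_K)$. For $i\in\mathcal C_k$ and $j\in\mathcal C_{k'}$, set $s_{\mathcal C}(i,j)=\operatorname{sgn}(k'-k)\in\{-1,0,1\}$. The *mid-rank* of $i\in\mathcal C_k$ is

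$$
\mu_{\mathcal C}(i)=\sum_{k'<k}\#\mathcal C_{k'}+\frac{\#\mathcal C_k}{2}=\frac n2-\frac12\sum_{j\ne i}s_{\mathcal C}(i,j).\tag{1}
$$

All numerical inputs are rational. The notation $\mathrm{poly}$ stands for a polynomial in the input length whose degree is an absolute constant.

### 2.1 Background on Consensus Ranking with Ties

**Definition 1.** A *pairwise loss* is a function

$$
L(\mathcal C)=\sum_{i<j}c_{i,j}\big(s_{\mathcal C}(i,j)\big),\qquad c_{i,j}:\{-1,0,1\}\to[0,1].
$$

We put $c_{j,i}(s)=c_{i,j}(-s)$ and $c_{i,i}=0$. For $\gamma\in(0,1]$, the loss is *$\gamma$-separated* if $c_{i,j}(s)+c_{i,j}(s')\ge\gamma$ whenever $i\ne j$ and $s\ne s'$.

The following problems consist in minimizing a separated loss.

- **The Kemeny–Snell median.** For $p\in(0,1]$, let $k_p(s,s')$ equal $0$ if $s=s'$, $1$ if $ss'=-1$, and $p$ otherwise. Define
$$d_p(\mathcal C,\mathcal B)=\sum_{i<j}k_p\big(s_{\mathcal C}(i,j),s_{\mathcal B}(i,j)\big),$$
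see Fagin et al. (2006). Up to a factor $2$, $d_{1/2}$ is the Kemeny–Snell distance. A *median* of bucket orders $\mathcal B_1,\dots,\mathcal B_N$ minimizes $N^{-1}\sum_m d_p(\mathcal C,\mathcal B_m)$. This loss is $p$-separated, since one of any two distinct values $s,s'$ differs from $s_{\mathcal B_m}(i,j)$.

- **The optimal bucket order problem** (Gionis et al., 2006). Given $w_{i,j}=1-w_{j,i}\in[0,1]$, the costs are $c_{i,j}(s)=|w_{i,j}-(1+s)/2|$. The loss is $1/2$-separated by the triangle inequality.

- **Agnostic fitting of three-way comparisons.** Each pair carries an arbitrary label $y_{i,j}\in\{-1,0,1\}$, and $c_{i,j}(s)=\mathbb I\{s\ne y_{i,j}\}$. The loss is $1$-separated.

### 2.2 Shape Constraints and Penalties

**Definition 2.** A *shape graph* is a directed graph in which each node $\alpha$ has a height $t(\alpha)\in\{0,\dots,n\}$ and every arc strictly increases the height. It has a source of height $0$ and a sink of height $n$, joined by at least one path. An arc $e$ from $\alpha$ to $\beta$ has a penalty $\mathrm{pen}(e)\ge0$, a *capacity* $\lambda(e)=t(\beta)-t(\alpha)$ and a *center* $\mu(e)=(t(\alpha)+t(\beta))/2$.

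The penalty $\mathrm{pen}(\mathcal C)$ is the least total penalty of a source-to-sink path whose sequence of capacities is the shape of $\mathcal C$. It is $+\infty$ if there is no such path. Otherwise $\mathcal C$ is called *admissible*.

The graph on $\{0,\dots,n\}$ with all increasing arcs and zero penalties imposes no constraint. If the nodes also record how many buckets have been used, a graph of polynomial size can require exactly or at most $K$ buckets, restrict the size of each bucket, or prescribe the whole shape. Top-$k$ lists, for instance, have shape $(1,\dots,1,n-k)$. The graph is part of the input, so $K$ need not be bounded.

### 2.3 Transportation Cost and Borda Scores

For a vector of scores $x\in\mathbb R^n$, consider the cost of transporting each item from its score to its mid-rank:

$$
W_x(\mathcal C)=\sum_{i=1}^n|x_i-\mu_{\mathcal C}(i)|.
$$

For a separated loss, a single Borda-type score makes this cost at most proportional to the loss, for all bucket orders at once. The argument adapts that of Coppersmith et al. (2010) for permutations.

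**Lemma 3.** *Let $L$ be $\gamma$-separated. For $i<j$, let $s^\circ(i,j)=-s^\circ(j,i)$ be a minimizer of $c_{i,j}$, and set $x_i=n/2-\frac12\sum_{j\ne i}s^\circ(i,j)$. Then $W_x(\mathcal C)\le 4L(\mathcal C)/\gamma$ for every bucket order $\mathcal C$.*

### 2.4 Related Work

For the optimal bucket order problem, Gionis et al. (2006) and Ukkonen et al. (2009) adapt the pivot method of Ailon et al. (2008) and obtain an expected approximation factor of $9$, with smaller constants for restricted inputs. For the unconstrained Kemeny–Snell median, the best input ranking is a $2$-approximation, because $d_{1/2}$ is a metric. Fagin et al. (2004) obtain constant factors from median ranks, including for top-$k$ outputs. Exact methods and heuristics have received much attention, see *e.g.* Emond and Mason (2002) and Brancotte et al. (2015). Versions with constraints on the buckets are studied by Aledo et al. (2025) and Romano et al. (2026). We are not aware of an earlier approximation scheme for either problem, even without constraints.

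A different problem is considered by Ailon (2010) and Mathieu and Mauras (2020). There the inputs have ties, breaking them is free, and the output is a permutation. That loss is not separated in general, and our multiplicative guarantee does not concern it.

The closest work in terms of technique is Kenyon-Mathieu and Schudy (2007). We borrow their strategy of dividing an instance until an additive approximation becomes accurate enough. Their analysis handles distant moves through optimality with respect to single-item moves, which do not preserve a prescribed shape. The idea of setting a few items aside and treating their cost as linear appears in Karpinski and Schudy (2011). Our additive routine follows Frieze and Kannan (1999) and Arora et al. (2002), and our averaging over grids and scales is a form of the shifting technique (Hochbaum and Maass, 1985; Arora, 1998). What we add is a family of subproblems with omitted items and vacant slots, together with a way of recombining their solutions that respects the bucket capacities exactly.

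## 3. Near-Optimal Bucket Orders - Approximation and Statistical Guarantees

Our main result requires no separation assumption.

**Theorem 4** (An oracle inequality). *There is a deterministic algorithm which, given a pairwise loss $L$, a shape graph, scores $x\in\mathbb Q^n$ and $\varepsilon\in(0,1]$, runs in time $2^{2^{O(1/\varepsilon)}}\mathrm{poly}$ and outputs a bucket order $\widehat{\mathcal C}$ such that*

$$
L(\widehat{\mathcal C})+\mathrm{pen}(\widehat{\mathcal C})\le\min_{\mathcal C}\big\{L(\mathcal C)+\mathrm{pen}(\mathcal C)+\varepsilon W_x(\mathcal C)\big\}.
$$

Applying it with the scores of Lemma 3 and accuracy $\gamma\varepsilon/4$ immediately gives the next statement.

**Theorem 5** (An approximation scheme). *For every $\gamma$-separated loss, every shape graph and every $\varepsilon\in(0,1]$, one can compute deterministically, in time $2^{2^{O(1/(\gamma\varepsilon))}}\mathrm{poly}$, a bucket order $\widehat{\mathcal C}$ such that*

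$$
L(\widehat{\mathcal C})+\mathrm{pen}(\widehat{\mathcal C})\le\min_{\mathcal C}\big\{(1+\varepsilon)L(\mathcal C)+\mathrm{pen}(\mathcal C)\big\}.
$$

The output is admissible, so the shape constraints are met exactly. Penalties also allow us to treat a metric which is not a sum over pairs. This is the Hausdorff–Kendall distance $d_{\mathrm H}$ of Critchlow (1985), namely the Hausdorff distance, for Kendall's $\tau$, between the sets of linear extensions of two bucket orders.

**Corollary 6.** *Each of the following problems has a deterministic $(1+\varepsilon)$-approximation algorithm running in time $2^{2^{O(1/\varepsilon)}}\mathrm{poly}$, over all bucket orders or over those admissible for a given shape graph:*

*(i) the Kemeny–Snell median, and the $d_p$-median for any fixed $p\in(0,1]$;*

*(ii) the optimal bucket order problem;*

*(iii) agnostic fitting of three-way comparisons;*

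*(iv) the $d_{\mathrm H}$-median.*

**Remark 7** (Dependence on the accuracy). Unless $\mathrm P=\mathrm{NP}$, the running time cannot be made polynomial in $1/\varepsilon$, even for the unconstrained Kemeny–Snell median. When the $N$ inputs are permutations, $c_{i,j}(0)$ is the average of $c_{i,j}(1)$ and $c_{i,j}(-1)$. Hence breaking all ties by increasing index, or else by decreasing index, does not increase the loss. The loss of a permutation is a multiple of $1/N$ and is at most $n^2$. Taking $\varepsilon<1/(Nn^2)$ would therefore solve Kemeny aggregation exactly, which is NP-hard (Bartholdi et al., 1989).

**Learning a median.** Let $\mathcal B_1,\dots,\mathcal B_N$ be independent draws from an arbitrary distribution $P$ on bucket orders, and let $L_P(\mathcal C)=\mathbb E_{\mathcal B\sim P}[d_p(\mathcal C,\mathcal B)]$. Fix a shape graph with zero arc penalties, and denote by $L_P^*$ the minimum of $L_P$ over admissible bucket orders.

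**Theorem 8** (Sample size independent of $n$). *Let $\varepsilon\in(0,1]$, and let $\widehat{\mathcal C}$ be obtained by applying Theorem 5, with accuracy $\varepsilon/5$, to the empirical loss $\widehat L_N=N^{-1}\sum_m d_p(\cdot,\mathcal B_m)$. If $N\ge50/(p\varepsilon)^2$, then*

$$
\mathbb E\big[L_P(\widehat{\mathcal C})\big]\le(1+\varepsilon)L_P^*.
$$

## 4. A Multiscale Algorithm

We now describe the algorithm of Theorem 4. Relabel the items so that $x_1\le\dots\le x_n$, and set

$$
J=\lceil1232/\varepsilon\rceil,\qquad M=2^J.
$$

**Subproblems and placements.** A *subproblem* $I=(S,\alpha,\beta,r)$ consists of a possibly empty interval $S$ of $[n]$, two distinct nodes such that a path leads from $\alpha$ to $\beta$, and an integer $0\le r\le\min\{\#S,\,t(\beta)-t(\alpha)\}$.

A *placement* $\pi$ of $I$ consists of a path $(e_1,\dots,e_K)$ from $\alpha$ to $\beta$, a set $T\subseteq S$ of $r$ items, and a map $\kappa:T\to[K]$ sending at most $\lambda(e_k)$ items to each $k$. Its *value* is

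$$
V(\pi)=\sum_{k=1}^K\mathrm{pen}(e_k)+\sum_{i,j\in T,\ i<j}c_{i,j}\big(\operatorname{sgn}(\kappa(j)-\kappa(i))\big).
$$

Items may thus be omitted, and slots may remain vacant. Neither happens in the *root* subproblem $([n],\text{source},\text{sink},n)$, whose placements are bucket orders equipped with a path realizing their shape.

We say that $I$ is *of level $h\ge0$* if both $\#S$ and $t(\beta)-t(\alpha)$ are at most $2M^{h+1}$. For $h\ge1$, the *scales of level $h$* are the $J$ powers of two $b$ with $M^{h-1}\le b\le M^h/2$. For these,

$$
\max\{\#S,\ t(\beta)-t(\alpha)\}\le2M^2b.\tag{2}
$$

A first way of treating a subproblem is by additive approximation.

**Lemma 9.** *Given a subproblem $I$ and $\delta\in(0,1)$, one can compute deterministically, in time $2^{(2/\delta)^{O(1)}}\mathrm{poly}$, a placement of value at most $\min_\pi V(\pi)+\delta(\#S)^2$. It is optimal if $\#S\le1/\delta$.*

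**Plans and allocations.** The second way is to split it. Let $I$ be of level $h\ge1$, and let $b$ be a scale of that level. A *plan at scale $b$* consists of $q\le3M^2$ *pieces*, described by the following data.

1. A partition of $S$ into consecutive, possibly empty, intervals $S_k=\{a_{k-1}+1,\dots,a_k\}$, for $k\in[q]$.
2. Nodes $\alpha=\alpha_0,\alpha_1,\dots,\alpha_q=\beta$ and a type for each piece. An *atomic* piece comes with an arc from $\alpha_{k-1}$ to $\alpha_k$. For a *composite* piece, some path leads from $\alpha_{k-1}$ to $\alpha_k$, and $0<t(\alpha_k)-t(\alpha_{k-1})\le2b$.
3. Integers $0\le n_k\le r_k\le t(\alpha_k)-t(\alpha_{k-1})$ with $n_k\le\#S_k$ and $\sum_kr_k=r$, such that the *slack* $z=\sum_k(\#S_k-n_k)$ is at most $b$.

A composite piece defines the subproblem $I_k=(S_k,\alpha_{k-1},\alpha_k,n_k)$. It is of level $h-1$, because $\#S_k\le n_k+z\le3b\le2M^h$.

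An *allocation* for the plan is a map $\varphi:S\to\{0,1,\dots,q\}$ which, for each $k\ge1$, sends exactly $r_k$ items to $k$, at least $n_k$ of them coming from $S_k$. The label $0$ marks omitted items. Its *coarse cost* is

$$
H(\varphi)=\sum_{i,j\in S,\ i<j}\bar c_{i,j}(\varphi(i),\varphi(j)).
$$

Here $\bar c_{i,j}(k,k')=0$ if $kk'=0$ or if $k=k'$ is a composite piece, and $\bar c_{i,j}(k,k')=c_{i,j}(\operatorname{sgn}(k'-k))$ otherwise. We use the same formula for any map $S\to\{0,\dots,q\}$.

Suppose that a placement $\widehat\pi_{h-1}(I')$ has been stored for each subproblem $I'$ of level $h-1$. Let $v_k$ be the penalty of the arc of piece $k$ if this piece is atomic, and $v_k=V(\widehat\pi_{h-1}(I_k))$ if it is composite.

**Proposition 10.** *In time $2^{M^{O(1)}}\mathrm{poly}$, one can compute deterministically a list of placements of $I$ with the following property. For every scale $b$ of level $h$, every plan at scale $b$ with slack $z$, and every allocation $\varphi$ for that plan, the list contains a placement of value at most*

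$$
H(\varphi)+\sum_{k=1}^qv_k+16bz.
$$

> **Multiscale Algorithm**
>
> 1. **Input.** A pairwise loss, a shape graph, sorted scores $x$, an accuracy $\varepsilon$.
> 2. **Initialization.** Set $\delta=1/(4M^4)$, and let $h^*\ge0$ be minimal with $n\le2M^{h^*+1}$. For each subproblem $I$ of level $0$, store an optimal placement $\widehat\pi_0(I)$, using Lemma 9.
> 3. **Iterations.** For $h=1,\dots,h^*$ and each subproblem $I$ of level $h$, compute the placement of Lemma 9 and the list of Proposition 10. Store a placement of least value among them as $\widehat\pi_h(I)$.
> 4. **Output.** The bucket order defined by $\widehat\pi_{h^*}(\text{root})$.

**Accounting for the errors.** Given a placement $\pi$, define the *displacement* of $i\in S$ as $\rho_i=|x_i-\mu(e_{\kappa(i)})|$ if $i\in T$, and $\rho_i=+\infty$ otherwise. Set

$$
\psi_b(\rho)=\min\{\rho^2/b,\ b\},\qquad
\Psi_h(\rho)=\sum_{a=0}^{hJ-1}\psi_{2^a}(\rho),\qquad
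\Phi_h(\pi)=\sum_{i\in S}\Psi_h(\rho_i).
$$

The next result shows that, at scale $b$, either the additive routine is accurate enough or a split is available at a price of order $\psi_b(\rho_i)$ per item.

**Proposition 11.** *Let $\pi$ be a placement of a subproblem of level $h\ge1$, let $b$ be a scale of that level, and set $E=\sum_{i\in S}\psi_b(\rho_i)$. Suppose that $E<b^2/16$. Then there exist a plan at scale $b$ with slack $z\le16E/b$, an allocation $\varphi$, and placements $\pi_k$ of the subproblems $I_k$ of the composite pieces, such that*

$$
H(\varphi)+\sum_{k\text{ atomic}}v_k+\sum_{k\text{ composite}}V(\pi_k)\le V(\pi)+32E,\tag{3}
$$

$$
\sum_{k\text{ composite}}\Phi_{h-1}(\pi_k)\le\Phi_{h-1}(\pi)+80E.\tag{4}
$$

Summed over all dyadic scales, $\psi_b(\rho)$ is at most $4\rho$. The algorithm only needs to pay for the cheapest of the $J$ scales of each level, which is the origin of the factor $\varepsilon$ in Theorem 4.

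## 5. Conclusion

We have shown that Kemeny–Snell medians and optimal bucket orders can be approximated to any fixed accuracy in polynomial time, with exact control of the shape of the output. The number of observations needed to learn such a median does not depend on the number of items. The dependence of the running time on $1/\varepsilon$ is doubly exponential, so the algorithm is of theoretical interest in its present form. Whether it can be made singly exponential under general shape constraints is left open.

## Appendix A - Technical Proofs

### Proof of Lemma 3

If $s\ne s^\circ(i,j)$, then $2c_{i,j}(s)\ge c_{i,j}(s)+c_{i,j}(s^\circ(i,j))\ge\gamma$. Hence $s_{\mathcal C}$ and $s^\circ$ differ on at most $2L(\mathcal C)/\gamma$ unordered pairs. By (1),

$$
|x_i-\mu_{\mathcal C}(i)|\le\#\{j\ne i:\ s_{\mathcal C}(i,j)\ne s^\circ(i,j)\}.
$$

Summing over $i$ counts each such pair twice. ∎

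### Proof of Lemma 9

We use the following result (Fox et al., 2019, Theorem 2.1 of the arXiv version). *Given $\eta\in(0,1)$ and $A\in[-1,1]^{m\times m}$, a deterministic algorithm finds, in time $\eta^{-O(1)}m^2$, a sum $A'$ of $O(\eta^{-16})$ matrices of the form $\pm(\eta^8/300)\mathbf 1_F\mathbf 1_{F'}^\top$, with $F,F'\subseteq[m]$, such that $\|A-A'\|\le\eta m$ in spectral norm.*

Let $m=\#S$, $d=\lceil16/\delta\rceil$ and $\eta=1/d^2$. Let $R=O(\eta^{-16})$ be a positive integer bounding the number of terms above, and set $\nu=1/(Rd^3)$.

**Segmenting an enumeration.** A placement *follows* an enumeration $(i_1,\dots,i_m)$ of $S$ if $T=\{i_1,\dots,i_r\}$ and $\kappa$ is nondecreasing along it. The best such placement is found by a shortest path computation, whose states are pairs formed by a node and the number of items already placed. A transition chooses an arc $e$ and places a group of at most $\lambda(e)$ next items in it. It pays $\mathrm{pen}(e)$, the tie costs within the group, and the costs $c_{i,j}(1)$ between the group and the later items of $T$.

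Every placement follows some enumeration. If $m\le13R^2d^4$, which includes the case $m\le1/\delta$, we try all enumerations and obtain an optimum. Assume now that $m>13R^2d^4$.

**Reduction to intersection sizes.** Fix an optimal placement and an enumeration that it follows. For positions $y,y'\in[m]$, set $\omega(y,y')=\operatorname{sgn}(\kappa(i_{y'})-\kappa(i_y))$ if $y,y'\le r$, and $\omega(y,y')=*$ otherwise. Put $c_{i,j}(*)=0$. Any enumeration $(j_1,\dots,j_m)$ yields a placement on the same path, by substituting $j_y$ for $i_y$. Its value is the penalty of the path plus $\Gamma/2$, where

$$
\Gamma=\sum_{y,y'}c_{j_y,j_{y'}}(\omega(y,y')).
$$

Cut $[m]$ into $d$ fixed segments of sizes $m_a\le2m/d$, and let $U_a$ be the set of items enumerated in segment $a$. When one argument of $\omega$ is fixed, $\omega$ changes value at most three times as the other increases. Replacing $y$ and then $y'$ by the first position of its segment therefore alters at most $2\cdot3m\cdot2m/d=12m^2/d$ terms of $\Gamma$. So $\Gamma$ is within $12m^2/d$ of

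$$
\sum_{a,a'}\mathbf 1_{U_a}^\top A^{\omega_{a,a'}}\mathbf 1_{U_{a'}},\tag{5}
$$

where $A^s=(c_{i,j}(s))_{i,j\in S}$ and the symbols $\omega_{a,a'}$ do not depend on $(j_1,\dots,j_m)$.

Replace $A^{-1},A^0,A^1$ by their approximations. This changes (5) by at most $d^2\cdot\eta m\cdot2m/d=2m^2/d$. The resulting expression depends only on the numbers $\#(U_a\cap F)$, for $F$ in a known family $\mathcal F$ of at most $6R$ sets. If each of these numbers changes by at most $2\nu m$, it changes by at most $4\nu Rd^2m^2=4m^2/d$.

Consequently, two enumerations whose intersection sizes agree within $2\nu m$ yield placements whose values differ by at most $\frac12(2\cdot14+4)m^2/d\le\delta m^2$.

**Enumeration.** Cover $[0,m]$ by $1/\nu$ closed intervals of length $\nu m$. For each $(a,F)$, guess an interval containing the intersection size of the optimal enumeration. There are at most $(1/\nu)^{6Rd}$ guesses. For each of them, compute a vertex, if there is one, of the polytope

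$$
\xi_{i,a}\ge0,\qquad\sum_a\xi_{i,a}=1,\qquad\sum_i\xi_{i,a}=m_a,\qquad\sum_{i\in F}\xi_{i,a}\in\text{the guessed interval}.
$$

Besides nonnegativity and the $m$ equations indexed by items, there are at most $13Rd$ constraints. A vertex thus has at most $m+13Rd$ nonzero coordinates, so at most $13Rd\le\nu m$ items are fractionally assigned. Assign these items arbitrarily so that segment $a$ receives exactly $m_a$ items in total, and order each segment arbitrarily.

For a correct guess the polytope is nonempty, and the intersection sizes obtained are within $2\nu m$ of those of the optimal enumeration. Segmenting all the enumerations obtained and keeping the best result proves the lemma. ∎

### Proof of Proposition 10

**Step 1: assembling a placement.** We first show that any plan and any allocation $\varphi$ for it yield, in polynomial time, a placement of value at most

$$
H(\varphi)+\sum_kv_k+4bz.\tag{6}
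$$

For an atomic piece $k$, put $\varphi^{-1}(k)$ in its arc. For a composite piece, start from $\widehat\pi_{h-1}(I_k)$, remove the items not in $\varphi^{-1}(k)$, and put the missing items of $\varphi^{-1}(k)$ in arbitrary vacant slots. There is enough room, since $r_k\le t(\alpha_k)-t(\alpha_{k-1})$. Concatenate the paths.

The items placed by $\widehat\pi_{h-1}(I_k)$ and those of $S_k\cap\varphi^{-1}(k)$ form two subsets of $S_k$ of size at least $n_k$, so they share at least $2n_k-\#S_k$ items. Hence at most $(r_k-n_k)+(\#S_k-n_k)$ items are newly inserted in piece $k$. Since $r\le\#S$, these numbers sum to at most $2z$. Each new item belongs to fewer than $2b$ pairs within its piece. All other pairs are accounted for in $H(\varphi)$ or in some $v_k$, and costs are nonnegative. This proves (6).

**Step 2: linearizing the coarse cost.** Let $\varphi_0$ be the map equal to $k$ on $S_k$, and set $g_i(k)=\sum_{j\in S\setminus\{i\}}\bar c_{i,j}(k,\varphi_0(j))$. Then $g_i(0)=0$ and, for $k\ge1$,

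$$
g_i(k)=\sum_{a_0<j\le a_{k-1}}c_{i,j}(-1)+\mathbb I\{k\text{ atomic}\}\sum_{a_{k-1}<j\le a_k}c_{i,j}(0)+\sum_{j\in S,\ j>a_k}c_{i,j}(1).
$$

Define the rounded endpoints $\tilde a_k=a_0+b\lfloor(a_k-a_0)/b\rfloor$. Let $\tilde g_i(k)$ be given by the same formula with $\tilde a_{k-1},\tilde a_k$ in place of $a_{k-1},a_k$, and let $\tilde g_i(0)=0$. Then $|\tilde g_i(k)-g_i(k)|\le2b$.

Let $\chi:S\to\{0,\dots,q\}$ differ from $\varphi_0$ on at most $z$ items. The sum $\sum_i[g_i(\chi(i))-g_i(\varphi_0(i))]$ accounts exactly for the change in coarse cost of every pair containing at most one of these items. Its error on each remaining pair is at most $2$, hence at most $z^2\le bz$ in total. Rounding adds at most $4b$ per moved item. Therefore

$$
\Big|H(\chi)-H(\varphi_0)-\sum_{i\in S}\big[\tilde g_i(\chi(i))-\tilde g_i(\varphi_0(i))\big]\Big|\le5bz.\tag{7}
$$

**Step 3: sketches.** Set $Q=18M^6$. A *sketch* specifies:

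- the scale $b$, the slack $z\le\min\{b,n\}$ and the number $q$ of pieces;
- the types of the pieces and the rounded endpoints $\tilde a_k$;
- *flows* $f_{k,k'}$, for $k\in[q]$ and $k'\in\{0,\dots,q\}\setminus\{k\}$, which are multiples of $u=\lfloor z/Q\rfloor+1$ lying in $[0,z]$.

By (2), each rounded endpoint takes at most $2M^2+1$ values. Each of the $q^2$ flows takes at most $Q$ values. There are thus at most $n\,2^{M^{O(1)}}$ sketches. Also by (2),

$$
q^2(u-1)\,\#S\le9M^4\cdot\frac zQ\cdot2M^2b=bz.\tag{8}
$$

Write $f_k^{\rm out}=\sum_{k'}f_{k,k'}$ and $f_k^{\rm in}=\sum_{k'}f_{k',k}$. A plan *fits* the sketch if it has the specified scale, slack, number of pieces, types and rounded endpoints, and if, for all $k\in[q]$,

$$
f_k^{\rm out}\le\#S_k-n_k,\qquad\big|r_k-(\#S_k-f_k^{\rm out}+f_k^{\rm in})\big|\le q(u-1).\tag{9}
$$

For such a plan, let $\tau_k$ be the minimum of $\sum_{i\in S_k}[\tilde g_i(\chi(i))-\tilde g_i(k)]$ over the maps $\chi:S_k\to\{0,\dots,q\}$ that send exactly $f_{k,k'}$ items to each $k'\ne k$. This is a feasible transportation problem, solvable in polynomial time. Define the *estimate* of the plan as

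$$
H(\varphi_0)+\sum_k(\tau_k+v_k).
$$

For a fixed sketch, a fitting plan of least estimate can be found in polynomial time. Indeed,

$$
H(\varphi_0)=\sum_k\Big[\sum_{i\in S_k}\ \sum_{j\in S,\ j>a_k}c_{i,j}(1)+\mathbb I\{k\text{ atomic}\}\sum_{i,j\in S_k,\ i<j}c_{i,j}(0)\Big],
$$

and the functions $\tilde g_i$ are determined by the sketch. The estimate is thus a sum of terms each depending on the data of one piece. The constraints also concern one piece at a time, except for $\sum_kr_k=r$ and $\sum_kn_k=\#S-z$. It suffices to compute a shortest path on the states

$$
(k,\ a_k,\ \alpha_k,\ r_1+\dots+r_k,\ n_1+\dots+n_k).
$$

**Step 4: from an estimate to a placement.** For each sketch that some plan fits, take a fitting plan of least estimate. Combine the optimal maps defining the $\tau_k$ into a map $\chi$ on $S$. By (9), $\chi$ keeps at least $n_k$ items of $S_k$ in piece $k$, and it differs from $\varphi_0$ on at most $z$ items.

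We turn $\chi$ into an allocation. First, from each piece holding more than $r_k$ items, send the surplus to $0$, sparing $n_k$ items of $S_k$. This is possible since $n_k\le r_k$. Then complete the deficient pieces with items labeled $0$, which is possible since $\sum_kr_k\le\#S$.

By (9), at most $q^2(u-1)$ relabelings are made, each changing $H$ by at most $\#S$. By (8), the coarse cost grows by at most $bz$. Together with (7) and (6), this gives a placement whose value exceeds the estimate by at most $10bz$. We add it to the list.

**Step 5: comparison with a given plan.** Fix a plan and an allocation $\varphi$. For $k'\ne k$, let $f_{k,k'}$ be $\#(S_k\cap\varphi^{-1}(k'))$ rounded down to a multiple of $u$. At most $\#S_k-n_k$ items leave $S_k$ under $\varphi$, and rounding lowers each total inflow or outflow by an amount in $[0,q(u-1)]$. So (9) holds, and the plan fits the corresponding sketch.

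By sending at most $q^2(u-1)$ items $i$ back to $\varphi_0(i)$, we obtain from $\varphi$ a map $\chi$ whose flows are exactly the $f_{k,k'}$. By (8), $H(\chi)\le H(\varphi)+bz$. The restrictions of $\chi$ are feasible for the transportation problems, so (7) gives

$$
H(\varphi_0)+\sum_k\tau_k\le H(\chi)+5bz\le H(\varphi)+6bz.
$$

The least estimate for this sketch is therefore at most $H(\varphi)+\sum_kv_k+6bz$. Step 4 concludes the proof. ∎

### Proof of Proposition 11

We use twice the following observation. If a path with at least two arcs starts with $e$ and ends with $e'$, its total capacity is

$$
\mu(e')-\mu(e)+\frac{\lambda(e)+\lambda(e')}2\le2\big(\mu(e')-\mu(e)\big).\tag{10}
$$

Moreover, each $\Psi_h$ is nondecreasing and $4$-Lipschitz on $[0,\infty)$. Indeed it is continuous, and wherever it is differentiable its derivative lies between $0$ and $\sum_{a:\,2^a>\rho}2\rho/2^a\le4$.

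Let $X=\{i\in S:\rho_i\ge b/4\}$, $Y=S\setminus X$ and $z=\#X$. The set $X$ contains all omitted items. Since $\psi_b(\rho_i)\ge b/16$ on $X$, we have $z\le16E/b<b$. For $i\in Y$, we have $\psi_b(\rho_i)=\rho_i^2/b$, and we write $\mu_i$ for the center of the arc in which $\pi$ places $i$.

**Step 1: cutting the path.** For a shift $\zeta\in[0,b)$, the grid $\zeta+b\mathbb Z$ divides the line into cells of length $b$, open on the left and closed on the right. Group the arcs of $\pi$ according to the cell containing their center. The nonempty groups are consecutive subpaths, which will be the pieces. By (2), their number satisfies $q\le2M^2+1\le3M^2$. Let $\alpha_0,\dots,\alpha_q$ be their endpoints.

Declare a piece atomic if it has a single arc, and composite otherwise. By (10), a composite piece has total capacity at most $2b$.

Let $Y_k$ be the set of items of $Y$ placed in piece $k$, and let $n_k=\#Y_k$. Divide $Y$, in increasing order of the indices, into consecutive sets $Y'_1,\dots,Y'_q$ of sizes $n_1,\dots,n_q$.

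**Step 2: aligning the items with the pieces.** For $1\le k<q$, set

$$
A_k=\bigcup_{k'\le k}Y_{k'}\ \setminus\ \bigcup_{k'\le k}Y'_{k'},\qquad
B_k=\bigcup_{k'\le k}Y'_{k'}\ \setminus\ \bigcup_{k'\le k}Y_{k'}.
$$

These two sets have the same size. Let $\zeta_k$ be the right endpoint of the cell of piece $k$. If $i\in A_k$ and $j\in B_k$, then $j<i$, so that $x_j\le x_i$. It follows that

$$
\mu_i\le\zeta_k<\mu_j,\qquad\mu_j-\mu_i\le\rho_i+\rho_j<b/2.\tag{11}
$$

Every item of $A_k\cup B_k$ thus has its center at distance less than $b/2$ from $\zeta_k$. The $\zeta_k$ are distinct grid points, so the sets $A_k\cup B_k$ are pairwise disjoint.

An item of $Y_k\cap Y'_{k'}$ belongs to exactly $|k-k'|$ of these sets. Consequently $A_k=Y_k\cap Y'_{k+1}$ and $B_k=Y_{k+1}\cap Y'_k$, while every other item of $Y$ lies in some $Y_k\cap Y'_k$. Match $A_k$ with $B_k$ arbitrarily and exchange the slots of matched items. This yields a placement $\pi'$ in which the items of $Y$ placed in piece $k$ are exactly those of $Y'_k$.

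Let $D$ be the sum of $\mu_j-\mu_i$ over all matched pairs $(i,j)$, and perform the exchanges one at a time. Exchanging $i$ and $j$ only affects pairs formed by one of them and an item lying in the arcs from that of $i$ to that of $j$, both included. By (10), there are at most $4(\mu_j-\mu_i)$ such pairs. The exchange also increases each of the two displacements by at most $\mu_j-\mu_i$. Hence

$$
V(\pi')\le V(\pi)+4D,\qquad\Phi_{h-1}(\pi')\le\Phi_{h-1}(\pi)+8D.\tag{12}
$$

**Step 3: choosing the shift.** Charge each matched pair $(i,j)$ to a member $w$ with the larger displacement under $\pi$. By (11), $\mu_j-\mu_i\le2\rho_w$, and $\mu_w$ is within $2\rho_w$ of the grid. Each item is charged at most once, so

$$
D\le\sum_{w\in Y}2\rho_w\,\mathbb I\{\operatorname{dist}(\mu_w,\zeta+b\mathbb Z)\le2\rho_w\}.
$$

For uniform $\zeta$, the event in the indicator has probability at most $4\rho_w/b$. The right-hand side therefore has expectation at most $8\sum_{w\in Y}\rho_w^2/b\le8E$. Fix a shift for which $D\le8E$.

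**Step 4: the plan.** Partition $S$ into consecutive intervals $S_k$ such that $S_k\cap Y=Y'_k$. Let $\varphi(i)$ be the piece in which $\pi'$ places $i$, or $0$ if $i$ is omitted, and set $r_k=\#\varphi^{-1}(k)$. These data form a plan with slack $\#X=z$, and $\varphi$ is an allocation for it.

For a composite piece $k$, let $\pi_k$ be the restriction of $\pi'$ to the arcs of that piece and to the items of $Y'_k$. It is a placement of $I_k$.

The left-hand side of (3) equals $V(\pi')$ minus the costs of the pairs that lie within a composite piece and meet $X$. Since costs are nonnegative, (3) follows from (12).

In $\pi_k$, the items of $Y'_k$ have the same displacement as in $\pi'$. Those of $S_k\cap X$ are omitted, and each contributes $\Psi_{h-1}(\infty)=M^{h-1}-1\le b$. By (12), the left-hand side of (4) is at most

$$
\Phi_{h-1}(\pi)+8D+bz\le\Phi_{h-1}(\pi)+80E.\qquad∎
$$

### Proof of Theorem 4

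Set $\theta=\varepsilon/4\le1/4$, so that $\theta J\ge308$. We prove by induction on $h$ that, for every subproblem $I$ of level $h$ and every placement $\pi$ of $I$,

$$
V(\widehat\pi_h(I))\le V(\pi)+\theta\,\Phi_h(\pi).\tag{13}
$$

For $h=0$, we have $\#S\le2M\le1/\delta$, and the stored placement is optimal.

Let $h\ge1$. Among the $J$ scales of level $h$, choose $b$ minimizing $E=\sum_{i\in S}\psi_b(\rho_i)$. These $J$ quantities sum to $\Phi_h(\pi)-\Phi_{h-1}(\pi)$, so

$$
308E\le\theta JE\le\theta\big(\Phi_h(\pi)-\Phi_{h-1}(\pi)\big).\tag{14}
$$

If $E\ge b^2/16$, then by (2) the error in Lemma 9 is at most $\delta(2M^2b)^2=b^2\le16E$, and (13) follows from (14).

Otherwise, take the plan, the allocation and the placements $\pi_k$ of Proposition 11. The induction hypothesis gives $v_k\le V(\pi_k)+\theta\Phi_{h-1}(\pi_k)$ for each composite piece. By Proposition 10, (3), (4) and $bz\le16E$,

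$$
\begin{aligned}
V(\widehat\pi_h(I))&\le H(\varphi)+\sum_kv_k+16bz\\
&\le V(\pi)+32E+\theta\big(\Phi_{h-1}(\pi)+80E\big)+256E\\
&\le V(\pi)+\theta\Phi_{h-1}(\pi)+308E.
\end{aligned}
$$

Together with (14), this proves (13).

Now let $\mathcal C$ be admissible, and let $\pi$ be the corresponding placement of the root along a path of least penalty. No item is omitted, and $\rho_i=|x_i-\mu_{\mathcal C}(i)|$. Since $\Psi_{h^*}$ is $4$-Lipschitz and vanishes at $0$, we have $\theta\Phi_{h^*}(\pi)\le\varepsilon W_x(\mathcal C)$. Hence

$$
L(\widehat{\mathcal C})+\mathrm{pen}(\widehat{\mathcal C})\le V(\widehat\pi_{h^*}(\text{root}))\le L(\mathcal C)+\mathrm{pen}(\mathcal C)+\varepsilon W_x(\mathcal C).
$$

There are $O(1+\log n)$ levels, each with polynomially many subproblems. Each subproblem is treated in time $2^{M^{O(1)}}\mathrm{poly}$, and $M=2^{O(1/\varepsilon)}$. ∎

### Proof of Corollary 6

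Set all arc penalties to zero. Assertions (i) to (iii) then follow from Theorem 5 and the separation constants of section 2.1.

For (iv), we use the following formula of Fagin et al. (2006). *Suppose that $n_0$ pairs are strictly ordered in opposite ways by $\mathcal C$ and $\mathcal B$, that $n_1$ pairs are tied in $\mathcal C$ only, and that $n_2$ pairs are tied in $\mathcal B$ only. Then $d_{\mathrm H}(\mathcal C,\mathcal B)=n_0+\max\{n_1,n_2\}$.*

Let $\mathrm{ties}(\mathcal C)=\sum_k\binom{\#\mathcal C_k}2$. Since $n_1-n_2=\mathrm{ties}(\mathcal C)-\mathrm{ties}(\mathcal B)$, we obtain

$$
\frac1N\sum_md_{\mathrm H}(\mathcal C,\mathcal B_m)=\frac1N\sum_md_{1/2}(\mathcal C,\mathcal B_m)+\frac1{2N}\sum_m\big|\mathrm{ties}(\mathcal C)-\mathrm{ties}(\mathcal B_m)\big|.
$$

Augment each node of the shape graph, other than the sink, with the number of tied pairs accumulated so far, which is at most $\binom n2$. Each arc entering the sink then determines $\mathrm{ties}(\mathcal C)$ and can carry the last term as its penalty. The first term is a $1/2$-separated loss and the penalty is nonnegative, so Theorem 5 applies. ∎

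### Proof of Theorem 8

Set $\eta=\varepsilon/5$. Let $\mathcal C^*$ be an admissible minimizer of $L_P$, and denote by $c_{i,j}$ the pairwise costs of $L_P$.

Fix $i<j$ and write $s^*=s_{\mathcal C^*}(i,j)$. For $s\ne s^*$, consider the variable

$$
k_p\big(s,s_{\mathcal B}(i,j)\big)-k_p\big(s^*,s_{\mathcal B}(i,j)\big).
$$

It lies in $[-1,1]$ and is constant on the event $\{s_{\mathcal B}(i,j)=s^*\}$, whose complement has probability at most $c_{i,j}(s^*)/p$. Its variance is therefore at most $4c_{i,j}(s^*)/p$. Let $Z_{i,j}$ be the largest absolute deviation of its empirical mean from its expectation, over the two values $s\ne s^*$. Then

$$
\sum_{i<j}\mathbb E\big[Z_{i,j}^2\big]\le\frac{8L_P^*}{pN}.
$$

Let $\mathcal D$ be the set of pairs $i<j$ on which $s_{\widehat{\mathcal C}}$ and $s_{\mathcal C^*}$ differ. By separation, $p\,\#\mathcal D\le L_P(\widehat{\mathcal C})+L_P^*$. Using $\widehat L_N(\widehat{\mathcal C})\le(1+\eta)\widehat L_N(\mathcal C^*)$ and the inequality $Z\le\eta p+Z^2/(4\eta p)$, we get

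$$
\begin{aligned}
L_P(\widehat{\mathcal C})-L_P^*&\le\eta\widehat L_N(\mathcal C^*)+\sum_{(i,j)\in\mathcal D}Z_{i,j}\\
&\le\eta\widehat L_N(\mathcal C^*)+\eta\big(L_P(\widehat{\mathcal C})+L_P^*\big)+\frac1{4\eta p}\sum_{i<j}Z_{i,j}^2.
\end{aligned}
$$

Taking expectations and using $N\ge2/(p\eta)^2$ gives $(1-\eta)\,\mathbb E[L_P(\widehat{\mathcal C})]\le(1+3\eta)L_P^*$. Finally, $(1+3\eta)/(1-\eta)\le1+5\eta=1+\varepsilon$, because $\eta\le1/5$. ∎
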